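# On Repairing the Weston–Watkins Hinge Loss within the Gamma-Phi Family

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gamma-Phi loss applies an outer function $\gamma$ to a sum of pairwise penalties $\phi$. When $\gamma$ is the identity and $\phi$ is the hinge, one obtains the Weston–Watkins loss, which is not classification-calibrated (CC). We ask which outer functions repair it. Under a mild regularity assumption, there is a margin at which $\gamma$ makes the hinge CC for every number of classes if and only if $\int_1^\infty x\gamma'(x)^2\,dx<\infty$. The critical growth rate is therefore $\sqrt{\log x}$. The same condition calibrates every hinge-like $\phi$, with no smoothness or convexity required, and gives a linear regret bound that is independent of the number of classes. For a fixed number of classes, we locate the threshold with its sharp constant.

## 1 Introduction

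In classification with $k\ge2$ classes, a pair $(X,Y)$ is drawn from a distribution on $\mathcal X\times[k]$. A score function $f:\mathcal X\to\mathbb R^k$ predicts a class of highest score, and its *01-risk* is the probability that this prediction differs from $Y$. In practice $f$ is trained on the risk of a continuous surrogate loss. The surrogate is *classification-calibrated* (CC) when driving its risk to the minimum also drives the 01-risk to the minimum (Zhang, 2004; Tewari and Bartlett, 2007).

The Gamma-Phi losses are the surrogates of the form $\gamma\big(\sum_{j\ne y}\phi(v_y-v_j)\big)$. Wang and Scott (2023) proved that they are CC for a large class of differentiable $\gamma$ and $\phi$. They also showed that a badly chosen $\gamma$ can destroy the calibration of a well-behaved $\phi$.

This work asks the opposite question: *can a well-chosen $\gamma$ calibrate a $\phi$ that fails on its own, and how fast may such a $\gamma$ grow?* The natural test case is the hinge. With the identity as outer function it gives the support vector machine of Weston and Watkins (1999), which performs well empirically (Doğan et al., 2016) but is not CC for $k\ge3$.

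### 1.1 Our contributions

In informal terms, we prove the following.

1. **Theorem 3.3.** A regular $\gamma$ repairs the hinge for all $k$, at some fixed margin, exactly when $\int_1^\infty x\gamma'(x)^2dx$ is finite. In that case it repairs every hinge-like $\phi$, with a linear regret bound that does not depend on $k$.
2. **Theorems 3.5 and 3.6.** For fixed $k$ and concave $\gamma$ with $\gamma(1)=1$, the threshold for calibration is $\int_1^k x\gamma'(x)^2dx=\tfrac12$, up to an error that vanishes as $x\gamma'(x)$ and its variation become small.

Thus $\log^\beta(1+x)$ repairs the hinge when $0<\beta<1/2$ and does not when $1/2\le\beta\le1$. In particular, the outer function $\log(1+x)$ of the cross entropy fails. At a large margin $\rho$, it works for up to $\exp\big((\tfrac12+o(1))\log^2\rho\big)$ classes and for no more.

### 1.2 Related works

Gamma-Phi losses originate in multiclass boosting (Beijbom et al., 2014; Saberian and Vasconcelos, 2019). The closest calibration result is that of Wang and Scott (2023), recalled below as Theorem 2.4. It needs a differentiable $\phi$ and gives no explicit regret bound.

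**Multiclass hinge losses.** The failure of calibration for the Weston–Watkins loss is shown by Tewari and Bartlett (2007) and Liu (2007). Lee et al. (2004) give a calibrated hinge loss of a different form. Wang and Scott (2020) proved that the Weston–Watkins conditional risk is minimized at ordered partitions. Our Lemma 4.2 extends their reduction to concave $\gamma$ by standard randomized rounding.

**Truncation and concave transformations.** Liu (2007) and Wu and Liu (2007) restore consistency of multiclass hinge losses by constraining the scores or truncating the loss. Z. Wang (2020) studies concave functions of convex losses, proves Fisher consistency in the binary case, and optimizes by tangent-line reweighting. We use that reweighting device in Lemma 7.2. To our knowledge, it was not previously known that an unbounded outer function can calibrate the Weston–Watkins loss for all $k$, and no growth threshold had been identified.

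**Regret bounds.** Mao et al. (2023) give bounds for exponential $\phi$. When $\gamma$ is the identity, linear bounds are known for the ramp (Awasthi et al., 2022) and for smooth $\phi$ with a linear core (Mohri and Zhong, 2026). These results rely on a favorable choice of $\phi$. Ours hold for a given $\phi$, including ones for which the identity admits no regret bound at all.

### 1.3 Notations

We write $[k]=\{1,\dots,k\}$ and $\Delta^k$ for the probability simplex in $\mathbb R^k$. Logarithms are natural.

**Derivatives.** The symbol $\gamma'$ denotes the right derivative, and
$$h(x):=x\gamma'(x).$$
For concave $\gamma$, $a>0$ and $s\ge0$, we repeatedly use the tangent inequalities
$$\gamma(a+s)-\gamma(a)\le s\gamma'(a),\qquad \gamma(a)-\gamma(a-s)\ge s\gamma'(a)\quad(s\le a).\tag{1}$$

## 2 Background

Throughout, $\gamma:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ is continuous, non-decreasing and not identically zero, with $\gamma(0)=0$. The function $\phi:\mathbb R\to\mathbb R_{\ge0}$ is continuous and non-increasing.

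**Definition 2.1.** The *Gamma-Phi loss* $\mathcal L=\mathcal L^{\gamma,\phi}$ has components
$$\mathcal L_y(\mathbf v):=\gamma(W_y(\mathbf v)),\qquad W_y(\mathbf v):=\sum_{j\ne y}\phi(v_y-v_j),\qquad \mathbf v\in\mathbb R^k.$$

**Example 2.2.** Let $\phi_H(x):=\max\{0,1-x\}$. The Weston–Watkins loss is $\mathcal L^{\mathrm{id},\phi_H}$. After rescaling the scores, $\rho\phi_H$ becomes $\max\{0,\rho-x\}$, so we call $\rho>0$ the *margin*.

For weights $\mathbf w\in\mathbb R^k_{\ge0}$, the *conditional risk* is $C_{\mathbf w}(\mathbf v):=\sum_yw_y\mathcal L_y(\mathbf v)$, and $C^*_{\mathbf w}$ is its infimum. It is convenient not to require that the weights sum to one.

**Definition 2.3.** A loss is *CC for $k$ classes* if
$$\inf\{C_{\mathbf p}(\mathbf v):v_z=\max\mathbf v\}>C^*_{\mathbf p}$$
for all $\mathbf p\in\Delta^k$ and all $z$ with $p_z<\max\mathbf p$. It has *regret constant* $c>0$ if
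$$C_{\mathbf p}(\mathbf v)-C^*_{\mathbf p}\ge c\,(\max\mathbf p-p_z)\quad\text{whenever }v_z=\max\mathbf v.\tag{2}$$

Inequality (2) implies CC. Integrating it over $X$ shows that the excess 01-risk is at most $1/c$ times the excess surrogate risk.

**Theorem 2.4** (Wang and Scott, 2023). *Suppose $\gamma$ is unbounded and continuously differentiable with $\gamma'>0$. Suppose $\phi$ is differentiable with $\inf\phi=0$ and $\phi'(0)<0$. Then $\mathcal L^{\gamma,\phi}$ is CC for every $k$.*

We state this theorem for comparison only. Our proofs do not use it.

## 3 Main results

**Definition 3.1.** The function $\gamma$ satisfies **(Gamma-CN)** if it is concave and normalized by $\gamma(1)=1$. It satisfies **(Gamma-R)**, for "regular", if both of the following hold:

- $\gamma$ is concave, or it is twice continuously differentiable on $[0,\infty)$ with $\gamma'>0$;
- $x\gamma'(x)$ is monotone for all sufficiently large $x$.

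**Definition 3.2.** The function $\phi$ satisfies **(Phi-HL)**, for "hinge-like", if $\phi(0)=1$, $\phi(1)=0$, and there are constants $0<\kappa\le\Lambda$ such that
$$\kappa\le\phi(x)-\phi(x+1)\le\Lambda\qquad\text{for all }x\le0.$$

Every convex Lipschitz $\phi$ with $\phi(0)=1$ and $\phi(1)=0$ is hinge-like, as are many nonconvex functions.

**Theorem 3.3.** *Let $\gamma$ satisfy (Gamma-R). The following are equivalent.*

*(a) $\displaystyle\int_1^\infty x\gamma'(x)^2\,dx<\infty$.*

*(b) There is a $\rho>0$ such that $\mathcal L^{\gamma,\rho\phi_H}$ is CC for every $k$.*

*(c) For each $\phi$ satisfying (Phi-HL) there is a $\rho_0$ such that, for all $\rho\ge\rho_0$ and all $k$, the loss $\mathcal L^{\gamma,\rho\phi}$ has regret constant $\gamma(\rho)/4$.*

**Remark 3.4.** By the Cauchy–Schwarz inequality,
$$\big(\gamma(x)-\gamma(x_0)\big)^2\le\log(x/x_0)\int_{x_0}^\infty s\gamma'(s)^2ds\qquad(x\ge x_0\ge 1).$$
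So (a) forces $\gamma(x)=o(\sqrt{\log x})$. In contrast, Theorem 2.4 puts no upper limit on the growth of $\gamma$. The limit is caused by the single kink of the hinge.

We next fix the number of classes. For $\gamma$ satisfying (Gamma-CN), define
$$\sigma_k:=\Big(2\int_1^kx\gamma'(x)^2dx\Big)^{1/2},\qquad \eta_k:=\max\Big\{\sup_{[1,k]}h,\ \operatorname{Var}_{[1,k]}h\Big\},$$
where $\operatorname{Var}$ is total variation. The variation is finite because $h$ is a product of two bounded monotone functions. If $h$ is monotone, then $\eta_k=\max\{h(1),h(k)\}$. The next two theorems do not assume (Gamma-R).

**Theorem 3.5.** *Let $\gamma$ satisfy (Gamma-CN). If $\sigma_k+4\eta_k<1$, then $\mathcal L^{\gamma,\phi_H}$ is CC for $k$ classes, with regret constant $1-\sigma_k-4\eta_k$.*

**Theorem 3.6.** *For every $\epsilon>0$ there is a $\delta>0$ with the following property. If $\gamma$ satisfies (Gamma-CN), $\sigma_k\ge1+\epsilon$ and $\eta_k\le\delta\sigma_k$, then $\mathcal L^{\gamma,\phi_H}$ is not CC for $k$ classes.*

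We first explain where the integral comes from. The complete proofs are in Sections 5–7.

*Proof sketch.* An optimal score vector groups the classes into blocks spaced one unit apart. Breaking a tie in the top block saves about one unit of loss for the best class. It also adds one to $W_y$ for every other class, at a total price $P\approx\sum_yw_y\gamma'(W_y)$. Calibration depends on whether $P$ can exceed $1$ when the weights are at most $1$.

Take uniform weights, and let $P(u)$ be the price contributed by classes whose loss exceeds $u$. Optimality forces the loss to jump by about $P(u)$ from one block to the next, and each block contributes about $h$ to the price. Hence $-P\,dP\approx h\,d\gamma$, which integrates to $P\approx\sigma_k$.

If $\sigma_k>1$ and the top block is a single class, the first few loss values must lie near $[0,1]$ modulo $\sigma_k$. We reweight the classes so that this spacing changes while one loss value stays in place. This forces a tie at the top. ∎

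Let $K(\gamma)$ be the supremum of those $k$ for which $\mathcal L^{\gamma,\phi_H}$ is CC. The next three statements are verified in Appendix A.

**Corollary 3.7.** *The loss $\mathcal L^{\gamma,\phi_H}$ is CC for $k$ classes exactly when $k\le K(\gamma)$. Moreover:*

| $\gamma(x)$ | regime | $K(\gamma)$ |
|---|---|---|
| $x^\alpha$ | $\alpha\downarrow0$ | $\big((1+o(1))/\alpha\big)^{1/(2\alpha)}$ |
| $\log(1+\rho x)$ | $\rho\to\infty$ | $\exp\big((\frac12+o(1))\log^2\rho\big)$ |
| $\sqrt{\log(1+\rho x)}$ | $\rho\to\infty$ | $\exp\big(\rho^{2+o(1)}\big)$ |

**Example 3.8.** Let $\gamma(x)=\log(1+\log(1+100x))$, which is smooth, strictly increasing and unbounded. For every $k$, the loss $\mathcal L^{\gamma,\phi_H}$ has regret constant $0.4$.

**Remark 3.9.** The sum in Definition 2.1 matters. If it is replaced by a maximum, as in the Crammer–Singer loss, a concave $\gamma$ can calibrate the hinge for all $k$ only if it is constant on $[1,\infty)$. This agrees with the analysis of truncation by Wu and Liu (2007).

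## 4 Conditional risks and ordered partitions

The first two items of the next lemma are standard; see Wang and Scott (2023, Section 4).

**Lemma 4.1.** *Let $\phi$ satisfy (Phi-HL), and let $\gamma$ be any continuous non-decreasing function.*

1. *If $v_y\ge v_j$, then $W_y(\mathbf v)\le W_j(\mathbf v)$. Exchanging the scores of any $y$ and $j$ lowers $C_{\mathbf w}(\mathbf v)$ by $(w_y-w_j)(\mathcal L_y(\mathbf v)-\mathcal L_j(\mathbf v))$.*
2. *If $\mathbf w$ is non-increasing, sorting $\mathbf v$ in non-increasing order does not increase $C_{\mathbf w}(\mathbf v)$.*
3. *If two consecutive scores differ by more than $1$, shrinking that gap to $1$ increases no $W_y$. Consequently, both infima in the definition of CC are attained.*

*Proof.* Item 1 follows from termwise comparison and the symmetry of the loss. Item 2 follows by exchanging inverted pairs one at a time. In item 3, the terms charged to classes above the gap remain zero across it, and the terms charged to classes below it do not increase. Shrinking preserves the order of the scores. By translation invariance, both infima may therefore be taken over closed subsets of $[-k,0]^k$. ∎

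From here to the end of Section 6, we take $\phi=\phi_H$, assume (Gamma-CN), and assume $w_1\ge\dots\ge w_k\ge0$.

A *partition* $\mathbf N$ is a sequence of integer *cuts* $0=N_0<N_1<\dots<N_m=k$. Block $i$ consists of the $n_i:=N_i-N_{i-1}$ classes in $(N_{i-1},N_i]$. We identify $\mathbf N$ with the vector that gives score $-i$ to block $i$.

Let $y$ lie in block $i$. Any other class in a block $l\le i$ contributes $1+i-l$ to $W_y$, and later blocks contribute nothing. Hence
$$W_y=a_i:=N_1+\dots+N_i-1.\tag{3}$$
This formula remains valid if two cuts coincide and leave a block empty. It gives $W_y\ge y-1$ for all $y$, and $a_i\ge N_i\ge n_i$ for $i\ge2$.

**Lemma 4.2.** *Let $U$ be uniform on $[0,1)$ and put $v^U_y:=\lfloor v_y+U\rfloor$. Then $\mathbb E\,C_{\mathbf w}(\mathbf v^U)\le C_{\mathbf w}(\mathbf v)$. In particular, $C^*_{\mathbf w}$ is attained by a partition.*

*Proof.* The difference $v^U_y-v^U_j$ has mean $v_y-v_j$ and equals the floor or the ceiling of that number. The hinge is affine between consecutive integers, so $\mathbb EW_y(\mathbf v^U)=W_y(\mathbf v)$. Jensen's inequality gives the first claim. By Lemma 4.1, every integer vector can be replaced by a partition with no larger risk, and there are finitely many partitions. ∎

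We call a partition *optimal* if it attains $C^*_{\mathbf w}$.

**Example 4.3.** Let $\gamma$ be the identity and $\mathbf w=(0.45,0.35,0.2)$. The partitions $(3)$, $(1,3)$, $(2,3)$ and $(1,2,3)$ have risks $2$, $1.65$, $1.6$ and $1.7$. The optimal one ties classes 1 and 2, so the loss is not CC. By continuity, the same happens for $\gamma(\rho\,\cdot)$ whenever $\gamma$ is concave, $\gamma'(0)<\infty$ and $\rho$ is small. Some condition on the margin is thus necessary in Theorem 3.3.

For a partition, let $\bar w_i$ be the largest weight in block $i$. Define the *levels* $u_i:=\gamma(a_i)$ and the *gaps* $g_i:=u_{i+1}-u_i$. For $i\ge2$, define the *prices*
$$d_i:=\gamma'(a_i)\sum_{y\in\text{block }i}w_y,\qquad P_i:=\sum_{j=i}^md_j,$$
with $P_i:=0$ for $i>m$.

**Lemma 4.4.** *Let $\mathbf N$ be optimal. For $1\le i<m$,*
$$P_{i+1}\le\bar w_i\big(\gamma(a_i+n_{i+1})-\gamma(a_i)\big)\le\bar w_ig_i.\tag{4}$$
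*For $2\le i<m$ with $w_{N_i+1}>0$,*
$$g_i\le P_i/w_{N_i+1}+\gamma'(a_i).\tag{5}$$
*If $N_1=1$, then for every integer $q$ with $2\le q\le N_2$,*
$$u_2\sum_{y=2}^qw_y\le\gamma(q-1)\sum_{y=1}^qw_y+(q-1)P_2.\tag{6}$$
*Inequality (4) also holds if $\mathbf N$ only minimizes the risk among partitions with $N_1\ge2$.*

*Proof.* Each inequality compares $\mathbf N$ with one competitor, using (1) and (3).

For (4), delete the cut $N_i$. This preserves the condition $N_1\ge2$ if it holds. In block $i$, each $W_y$ rises by $n_{i+1}$, at a total cost of at most $n_i\bar w_i(\gamma(a_i+n_{i+1})-\gamma(a_i))$. In later blocks, each $W_y$ falls by $N_i$, which saves at least $N_iP_{i+1}$. Now use $n_i\le N_i$ and $a_i+n_{i+1}\le a_{i+1}$.

For (5), increase $N_i$ by one. The loss of class $N_i+1$ changes from $u_{i+1}$ to $\gamma(a_i+1)\le u_i+\gamma'(a_i)$. Every other $W_y$ in blocks $i,\dots,m$ rises by one, at a total cost of at most $P_i$.

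For (6), replace $N_1$ by $q$. The first $q$ classes then have loss $\gamma(q-1)$. Every other $W_y$ rises by $q-1$, at a total cost of at most $(q-1)P_2$. ∎

## 5 Proof of Theorem 3.5

Write $\sigma=\sigma_k$ and $\eta=\eta_k$. Given a partition, let $t$ be the last index with $a_t\le k$. It exists because $a_1<k$. For $i<t$ with $a_i\ge1$, let $I_i:=[a_i,a_{i+1}]$ and
$$e_i:=\int_{I_i}h(x)\gamma'(x)\,dx,\qquad\omega_i:=\sup_{I_i}h-\inf_{I_i}h.$$
Since $\int_{I_i}\gamma'=g_i$, we have
$$g_i\inf_{I_i}h\le e_i\le g_i\sup_{I_i}h,\qquad\sum_ie_i\le\sigma^2/2,\qquad\sum_i\omega_i\le\eta.\tag{7}$$

**Lemma 5.1.** *Suppose a partition satisfies (4). If $s\le m$, $a_s\ge1$ and $\bar w_s\le1$, then $P_{s+1}\le\sigma+3\eta$.*

*Proof.* The classes with $W_y>k$ and weight at most $1$ contribute at most $k\gamma'(k)\le\eta$ to the price. This settles the case $t\le s$, and otherwise gives $P_{t+1}\le\eta$.

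For $s\le i<t$, we have $d_{i+1}\le h(a_{i+1})\le\inf_{I_i}h+\omega_i$. Also $P_{i+1}\le g_i$ by (4). Therefore
$$P_{i+1}^2-P_{i+2}^2\le2P_{i+1}d_{i+1}\le2e_i+2P_{s+1}\omega_i.$$
Summing and using (7) gives $P_{s+1}^2\le\eta^2+\sigma^2+2\eta P_{s+1}$. Hence $P_{s+1}\le\eta+\sqrt{\sigma^2+2\eta^2}\le\sigma+3\eta$. ∎

*Proof of Theorem 3.5.* Put $c:=1-\sigma-4\eta$. Relabel the classes so that $\mathbf p$ is non-increasing, and let $\mathbf w:=\mathbf p/p_1$. Rounding preserves the condition $v_z=\max\mathbf v$. By Lemma 4.2, it therefore suffices to prove (2) for integer $\mathbf v$. We may assume $z\ne1$.

If $z$ is the only class of highest score, then $\mathcal L_z(\mathbf v)=0$ and $\mathcal L_1(\mathbf v)\ge1$. Exchanging the two scores lowers $C_{\mathbf p}$ by at least $p_1-p_z$, which proves (2).

Otherwise the highest score is tied. By Lemma 4.1, $C_{\mathbf w}(\mathbf v)\ge C_{\mathbf w}(\mathbf N)$, where $\mathbf N$ minimizes the risk among partitions with $N_1\ge2$. Insert a new cut at $1$ in $\mathbf N$. The loss of class 1 falls from $\gamma(a_1)\ge1$ to $0$, and every other $W_y$ rises by one. By Lemma 5.1 with $s=1$, the total cost of these increases is at most
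$$a_1\gamma'(a_1)+P_2\le\sigma+4\eta.$$
So $C_{\mathbf w}(\mathbf v)-C^*_{\mathbf w}\ge c$. Multiplying by $p_1$ proves (2). ∎

## 6 Proof of Theorem 3.6: forcing a tie at the top

We first show that Lemma 5.1 is nearly tight for nearly uniform weights.

**Lemma 6.1.** *Suppose all weights lie in $[1,2]$, and let $\mathbf N$ be optimal with $N_1=1$. Then $d_i\le2\eta$ for $2\le i\le m$, and*
$$\sigma^2\le P_2^2+22\eta P_2+4\eta.$$

*Proof.* For $i\ge2$ we have $n_i\le\min\{a_i,k\}$, so
$$n_i\gamma'(a_i)\le d_i\le2h(n_i)\le2\eta.$$
By (5),
$$g_i\le P_i+d_i=P_{i+1}+2d_i\qquad(2\le i<m).\tag{8}$$
Since $a_2=N_2\le k$, we have $t\ge2$. We split $\sigma^2/2=\int_1^kh\gamma'$ at the points $a_2,\dots,a_t$.

*The first interval.* Taking $q=2$ in (6) gives $u_2\le P_2+3$. The integral over $[1,a_2]$ is thus at most $\eta(u_2-1)\le\eta(P_2+2)$.

*The last interval.* If $t=m$, then $a_t=k$. Otherwise, the integral over $[a_t,k]$ is at most $\eta g_t\le2\eta P_2$, by (8).

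*The middle intervals.* Let $2\le i<t$. By (7) and (8),
$$e_i\le2\eta d_i+P_2\omega_i+P_{i+1}h(a_{i+1}).$$
Since $a_{i+1}=a_i+N_i+n_{i+1}\le2a_i+n_{i+1}$, we have
$$h(a_{i+1})\le d_{i+1}+2a_i\gamma'(a_{i+1}).$$
We multiply each of these two terms by $P_{i+1}$. For the first,
$$P_{i+1}d_{i+1}=\tfrac12(P_{i+1}^2-P_{i+2}^2)+\tfrac12d_{i+1}^2\le\tfrac12(P_{i+1}^2-P_{i+2}^2)+\eta d_{i+1}.$$
For the second, (4) and (1) give $P_{i+1}\le2n_{i+1}\gamma'(a_i)$, so
$$2a_i\gamma'(a_{i+1})P_{i+1}\le4h(a_i)\,n_{i+1}\gamma'(a_{i+1})\le4\eta d_{i+1}.$$
Summing over $i$ yields $\sum_{i=2}^{t-1}e_i\le\frac12P_2^2+8\eta P_2$.

The three contributions add up to $\sigma^2/2\le\frac12P_2^2+11\eta P_2+2\eta$. ∎

Suppose now that Theorem 3.6 fails for some $\epsilon$. Then there is a sequence of pairs $(\gamma,k)$, each giving a CC loss, with
$$\sigma\ge1+\epsilon\qquad\text{and}\qquad\eta/\sigma\to0.$$
We suppress the index of this sequence. For the rest of the section, all limits and all $o(\cdot)$ and $O(\cdot)$ symbols refer to it.

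**Lemma 6.2.** *Let $w_y=\lambda$ for $y\le n$ and $w_y=1$ for $y>n$. Assume one of the following:*

*(A) $\lambda=1$ and $n=k$;*

*(B) $\lambda\in(1,2]$ is fixed, $n\to\infty$ and $\gamma(n)=O(\sigma)$.*

*Then there is an optimal partition with $N_1=1$. For any choice of such partitions, $m\to\infty$, and in case (B) the index of the block containing class $n$ is bounded. Furthermore, for each fixed $j\ge1$,*
$$j\sigma/\lambda-o(\sigma)\le u_{j+1}\le j\sigma/\lambda+1+o(\sigma)\qquad\text{whenever }N_j<n.\tag{9}$$

*Proof.* If $w_1$ is increased by any positive amount, calibration forces every optimal partition to have $N_1=1$. There are finitely many partitions, so letting the increase tend to zero proves existence.

*Lower bound on the prices.* Since $\sigma\ge1$ and $\eta=o(\sigma)$, Lemma 6.1 gives $P_2\ge(1-o(1))\sigma$. As $d_i\le2\eta$, it follows that
$$P_i\ge(1-o(1))\sigma\qquad\text{for each fixed }i\ge2.\tag{10}$$
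In particular $m\to\infty$, and so $n\to\infty$ in case (A) as well.

*Upper bound on the prices.* In case (A), put $b:=1$. In case (B), let block $b$ contain class $n$. By (4), concavity and $a_i\ge N_i-1$,
$$P_{i+1}\le2\big(\gamma(N_{i+1}-1)-\gamma(N_i-1)\big).$$
In case (B), summing over $1\le i\le b-2$ gives $P_2+\dots+P_{b-1}\le2\gamma(n)=O(\sigma)$. By (10), $b$ is bounded.

In both cases, Lemma 5.1 applies with $s=b+1$ and gives
$$P_2\le P_{b+2}+2b\eta\le\sigma+o(\sigma).$$
Hence $P_i=\sigma+o(\sigma)$ for each fixed $i\ge2$.

*The gaps.* Suppose $N_j<n$, so that the first $N_j+1$ weights equal $\lambda$. By (4), $g_i\ge\sigma/\lambda-o(\sigma)$ for $1\le i\le j$. By (5) and $\gamma'(a_i)\le\gamma'(1)\le\eta$, we have $g_i\le\sigma/\lambda+o(\sigma)$ for $2\le i\le j$.

It remains to bound $g_1=u_2$ from above. Fix an integer $q\ge2$. Eventually $q\le n$, and then
$$u_2\le\frac{P_2}{\lambda}+\frac q{q-1}\gamma(q-1)\le\frac{P_2}\lambda+\frac q{q-1}(1+q\eta).$$
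The first inequality follows from (6) if $q\le N_2$, and from $u_2=\gamma(N_2)\le\gamma(q-1)$ otherwise. As $q$ is arbitrary and $\sigma\ge1$, we get $u_2\le\sigma/\lambda+1+o(\sigma)$. Adding the gaps proves (9). ∎

*Proof of Theorem 3.6.* Put $\beta:=1/(1+\epsilon)$ and $\zeta:=(1-\beta)/2$. Then $1/\sigma\le\beta$ and $\frac12<\beta+\zeta<1$. Fix an integer $J\ge2$ with $J/(J+2)>\beta+\zeta$.

**Step 1: choose a cut.** Let $\mathbf N$ be a partition from case (A) of Lemma 6.2, and set $n:=N_{J+1}$. Since $n\le a_{J+1}\le(J+1)n$, inequality (1) gives
$$\gamma(n)\le u_{J+1}\le\gamma(n)+J\eta.$$
By (9), we may pass to a subsequence along which $\gamma(n)/\sigma\to A\in[J,J+1]$. Since $\gamma(n)\le1+n\eta$, $A\ge2$ and $\sigma\ge1$, we have $n\ge(1-o(1))\sigma/\eta\to\infty$.

**Step 2: reweight, keeping one level in place.** Define $\lambda$ by
$$\frac1\lambda:=\frac{A+\zeta}{J+2}\in(\beta+\zeta,\,1).$$
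Then $\lambda\in(1,2)$. Let $\tilde{\mathbf N}$ be a partition from case (B) of Lemma 6.2, with this $\lambda$ and $n$. We mark its quantities with tildes.

The new risk equals the risk for uniform weights plus $(\lambda-1)\sum_{y\le n}\gamma(W_y)$. The partition $\mathbf N$ minimizes the first summand, and $\tilde{\mathbf N}$ minimizes the total. Therefore
$$\sum_{y\le n}\gamma(\tilde W_y)\le\sum_{y\le n}\gamma(W_y)\le nu_{J+1}\le n\gamma(n)+nJ\eta.$$
So the numbers $x_y:=\gamma(\tilde W_y)-\gamma(n)$, for $y\le n$, have sum at most $nJ\eta$. Since $\tilde W_y\ge y-1$, their negative parts have sum at most
$$\sum_{y=1}^n\big(\gamma(n)-\gamma(y-1)\big)=\sum_{y=1}^ny\big(\gamma(y)-\gamma(y-1)\big)\le1+\sum_{y=2}^n2h(y-1)\le1+2n\eta.$$
Hence $\sum_{y\le n}|x_y|=o(n\sigma)$, and some class $y\le n$ satisfies $\gamma(\tilde W_y)=(A+o(1))\sigma$.

**Step 3: compare with the new spacing.** Let this class lie in block $j+1$ of $\tilde{\mathbf N}$. Then $\tilde N_j<n$, and $j\ge1$ because $\tilde u_1=0$. By Lemma 6.2, $j$ is bounded, so we may assume it is constant. Dividing (9) by $\sigma$ and taking limits gives
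$$j/\lambda\le A\le j/\lambda+\beta.$$
If $j\ge J+2$, then $j/\lambda\ge A+\zeta>A$. If $j\le J+1$, then $j/\lambda+\beta\le A+\zeta+\beta-1/\lambda<A$. Both cases are contradictions. ∎

## 7 Proof of Theorem 3.3

For a general hinge-like $\phi$, minimizers need not be partitions. The price argument still applies after grouping classes with nearby scores.

**Proposition 7.1.** *Let $\phi$ satisfy (Phi-HL), and choose a positive integer $D$ with $\phi(1/D)\ge\frac12$. Suppose $\gamma(1)=1$, and that on $[1,\infty)$ the function $\gamma$ is concave and $h$ is non-increasing. Put $E:=\int_1^\infty x\gamma'(x)^2dx$ and*
$$c:=\tfrac12-2\Lambda\Big(Dh(1)+\sqrt{DE/\kappa}\Big).$$
*If $c>0$, then $\mathcal L^{\gamma,\phi}$ has regret constant $c$ for every $k$.*

*Proof.* Let $\mathbf p$ be non-increasing and $\mathbf w:=\mathbf p/p_1$. Consider a score vector whose maximum is attained at some $z\ne1$. Its loss for class 1 is at least $\gamma(\phi(0))=1$. If its loss for class $z$ is at most $\frac12$, exchanging the two scores proves (2).

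Otherwise all of its losses exceed $\frac12$. Its risk is then unchanged when $\gamma$ is replaced by $\hat\gamma:=\max\{\gamma,\frac12\}$. Write $\hat C_{\mathbf w}$ for the risk under $\hat\gamma$. It suffices to show that
$$\min\hat C_{\mathbf w}\ge C^*_{\mathbf w}+c.\tag{11}$$

By Lemma 4.1, $\hat C_{\mathbf w}$ has a non-increasing minimizer $\mathbf v$. For $y\ge2$, class 1 contributes at least $1$ to $W_y$, so $W_y$ lies in the range where $\hat\gamma=\gamma$ is concave. Let $Q:=\sum_{y\ge2}w_y\gamma'(W_y)$. Raising $v_1$ by one makes $W_1=0$ and raises every other $W_y$ by at most $\Lambda$. Thus
$$C^*_{\mathbf w}\le\hat C_{\mathbf w}(\mathbf v)-\tfrac12+\Lambda Q.\tag{12}$$

To bound $Q$, let $y_1:=2$, and let $y_{i+1}$ be the first class, if any, with score at most $v_{y_i}-1$. Group $i$ consists of the classes $y\ge y_i$ with scores in $(v_{y_i}-1,v_{y_i}]$. Put $b_i:=W_{y_i}$, so that $1\le b_1\le b_2\le\cdots$. Let $Q_i$ be the part of $Q$ coming from groups $i,i+1,\dots$.

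*The price of one group.* Divide the score range of group $i$ into $D$ equal intervals. If one interval contains $n\ge1$ classes of the group, each of them has $W_y\ge1+(n-1)/2$. Hence each has $W_y\ge x:=\max\{b_i,n/2\}$. Together they contribute at most $n\gamma'(x)\le2h(x)\le2h(b_i)$. Therefore
$$Q_i-Q_{i+1}\le2Dh(b_i).\tag{13}$$

*The gap between groups.* Let $y=y_i$ and $y'=y_{i+1}$, and lower $v_y$ by one. The new value of $W_y$ is at most $b_{i+1}$. Indeed,
$$\phi(v_y-1-v_j)\le\phi(v_{y'}-v_j)\quad(j\ne y,y'),\qquad\phi(v_y-1-v_{y'})\le1\le\phi(v_{y'}-v_y).$$
No other $W_j$ increases. In later groups, each $W_j$ falls by at least $\kappa$ and remains at least $1$. Since $\mathbf v$ is a minimizer and $w_y\le1$,
$$\kappa Q_{i+1}\le\gamma(b_{i+1})-\gamma(b_i).\tag{14}$$

Combining (13), (14) and the monotonicity of $h$ gives
$$Q_2^2\le\sum_i2Q_{i+1}(Q_{i+1}-Q_{i+2})\le\frac{4D}\kappa\sum_ih(b_{i+1})\big(\gamma(b_{i+1})-\gamma(b_i)\big)\le\frac{4DE}\kappa.$$
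So $Q\le2Dh(1)+2\sqrt{DE/\kappa}$, and (12) yields (11). ∎

For the converse, we reduce to an outer function for which $\eta_k$ stays bounded.

**Lemma 7.2.** *Let $\psi$ be concave on the range of $\gamma$, with $\psi(0)=0$ and a finite, positive right derivative. If $\mathcal L^{\gamma,\phi_H}$ is CC for $k$ classes, then so is $\mathcal L^{\psi\circ\gamma,\phi_H}$.*

*Proof.* Write $\mathcal L=\mathcal L^{\gamma,\phi_H}$, and suppose the transformed loss is not CC. By Lemma 4.1 and relabeling, there are $\mathbf p$ and $z$ with $p_z<p_1$ such that $\sum_yp_y\psi(\mathcal L_y(\cdot))$ has a minimizer $\mathbf v$ with $v_z=\max\mathbf v$. We have $\mathcal L_z(\mathbf v)\le\mathcal L_1(\mathbf v)$. Equality must hold, since otherwise an exchange would lower the risk.

Set $w_y:=p_y\psi'(\mathcal L_y(\mathbf v))$. Then $w_z<w_1$. For every $\tilde{\mathbf v}$, concavity gives
$$C_{\mathbf w}(\tilde{\mathbf v})-C_{\mathbf w}(\mathbf v)\ge\sum_yp_y\big(\psi(\mathcal L_y(\tilde{\mathbf v}))-\psi(\mathcal L_y(\mathbf v))\big)\ge0.$$
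So $\mathbf v$ minimizes $C_{\mathbf w}$, and $\mathcal L$ is not CC. ∎

*Proof of Theorem 3.3.* The implication (c) ⇒ (b) is immediate.

**(a) ⇒ (c).** The integral in (a) equals $\int_1^\infty h(x)^2\,dx/x$. Since it is finite and $h$ is eventually monotone, $h$ is eventually non-increasing with limit $0$. For large $\rho$, the function $\gamma_\rho(x):=\gamma(\rho x)/\gamma(\rho)$ therefore meets the hypotheses on $\gamma$ in Proposition 7.1. Its values of $h(1)$ and $E$ are
$$\frac{h(\rho)}{\gamma(\rho)}\qquad\text{and}\qquad\frac1{\gamma(\rho)^2}\int_\rho^\infty x\gamma'(x)^2dx.$$
Both tend to $0$, so $c\ge\frac14$ for large $\rho$. Finally, $\mathcal L^{\gamma,\rho\phi}=\gamma(\rho)\mathcal L^{\gamma_\rho,\phi}$.

**(b) ⇒ (a).** Neither (Gamma-R) nor (a) is affected by replacing $\gamma$ with $\gamma(\rho\,\cdot)$, so assume $\rho=1$. Suppose the integral diverges. Then $\gamma'>0$ on $(0,\infty)$, because a non-decreasing concave function is constant beyond any zero of its derivative.

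Choose $x_0\ge1$ such that $h$ is monotone on $[x_0,\infty)$. We define a positive non-increasing function $r$. On $[0,x_0]$, let $r:=1$ if $\gamma$ is concave, and otherwise let
$$r(x):=\exp\Big(-\int_0^x\max\{0,\gamma''(s)/\gamma'(s)\}\,ds\Big).$$
For $x>x_0$, let $r(x):=r(x_0)\min\{1,h(x_0)/h(x)\}$.

Put $\psi(u):=\int_0^ur(\gamma^{-1}(s))\,ds$ and $\tilde\gamma:=\psi\circ\gamma$. By Lemma 7.2, $\mathcal L^{\tilde\gamma,\phi_H}$ is CC for every $k$. The derivative $\tilde\gamma'=r\gamma'$ is non-increasing on $[0,x_0]$. For $x\ge x_0$,
$$x\tilde\gamma'(x)=r(x_0)\min\{h(x),h(x_0)\}.$$
If $h$ is non-increasing on this half-line, the right side is a positive multiple of $h$. If $h$ is non-decreasing, it is a positive constant.

In both cases $\tilde\gamma$ is concave, $x\tilde\gamma'(x)$ has bounded variation on $[1,\infty)$, and $\int_1^\infty x\tilde\gamma'(x)^2dx=\infty$. So $\tilde\gamma/\tilde\gamma(1)$ satisfies (Gamma-CN) with $\sup_k\eta_k<\infty$ and $\sigma_k\to\infty$. This contradicts Theorem 3.6 for large $k$. ∎

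## 8 Discussion

The outer function of a Gamma-Phi loss can make up for a lack of smoothness in the inner function. Among regular outer functions, those that do so for every hinge-like $\phi$ and every number of classes are exactly those with $\int_1^\infty x\gamma'(x)^2dx<\infty$. The hinge is a worst case, since any regular $\gamma$ that repairs it repairs the whole class.

Several questions remain open. Theorem 3.3 assumes that $x\gamma'(x)$ is eventually monotone, and we do not know the criterion when this function oscillates strongly. Our necessity result concerns the hinge only. By Theorem 2.4 it cannot extend to all hinge-like functions, but it may extend to others with a kink at the margin. Finally, our proof of Theorem 3.6 does not give an explicit $\delta$, which would be needed for error terms in Corollary 3.7.

## Appendix A. Omitted proofs from Section 3

*Proof of Corollary 3.7.* Suppose calibration fails for $k$ classes, as witnessed by $\mathbf p$ and a minimizer $\mathbf v$. Add a class of probability zero. This cannot lower the minimal risk, and giving the new class the score $\min\mathbf v-1$ leaves the risk of $\mathbf v$ unchanged. So calibration fails for $k+1$ classes, which proves the first claim.

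For the table, divide each function by its value at $1$. For fixed $\theta>0$, we choose $k$ so that $\sigma_k^2\to\theta$ and $\eta_k\to0$. Theorems 3.5 and 3.6 then show that eventually $K(\gamma)\ge k$ if $\theta<1$, and $K(\gamma)<k$ if $\theta>1$. In each case below, $h$ is monotone on $[1,\infty)$ in the stated regime.

1. For $x^\alpha$, we have $\sigma_k^2=\alpha(k^{2\alpha}-1)$ and $\eta_k=\alpha k^\alpha$. Take $k=\lceil(\theta/\alpha)^{1/(2\alpha)}\rceil$.
2. For $\log(1+\rho x)$, we have $h(x)\sim1/\log\rho$ uniformly in $x\ge1$. Thus $\sigma_k^2\sim2\log k/\log^2\rho$. Take $k=\lceil\exp(\frac\theta2\log^2\rho)\rceil$.
3. For $\sqrt{\log(1+\rho x)}$, we have $h(x)\sim(4\log\rho\,\log(\rho x))^{-1/2}$ uniformly in $x\ge1$. Thus $\sigma_k^2\sim\frac1{2\log\rho}\log\frac{\log(\rho k)}{\log\rho}$. Take $k=\lceil\exp(\rho^{2\theta})\rceil$. ∎

*Verification of Example 3.8.* Put $s=100x$ and $T=1+\log101$. Then $\gamma(1)=\log T$ and
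$$h(x)=\frac{s}{(1+s)(1+\log(1+s))}.$$
For $x\ge1$, this is at most $1/T$. It is also non-increasing there, because $s\ge1+\log(1+s)$. Moreover,
$$\int_1^\infty h(x)^2\frac{dx}x\le\int_{100}^\infty\frac{ds}{(1+s)(1+\log(1+s))^2}=\frac1T.$$
Applying Theorem 3.5 to $\gamma/\gamma(1)$ and multiplying back by $\gamma(1)$ gives the regret constant $\log T-\sqrt{2/T}-4/T>0.41$. ∎

*Verification of Remark 3.9.* Consider the loss $\gamma(\max_{j\ne y}\phi_H(v_y-v_j))$ with $\gamma$ concave. Let $z$ have the highest score, and let $s\ge0$ be its lead over the second highest. The conditional risk is at least
$$p_z\gamma(\phi_H(s))+(1-p_z)\gamma(1+s).$$
This expression is concave in $s$ on $[0,1]$ and non-decreasing afterwards. Hence it is at least $\min\{\gamma(1),(1-\max\mathbf p)\gamma(2)\}$.

The zero vector has risk $\gamma(1)$. If $\gamma(2)>\gamma(1)$, it is therefore optimal for every $\mathbf p$ with sufficiently small maximum, and calibration fails for large $k$. So calibration for all $k$ requires $\gamma(2)=\gamma(1)$, and concavity then makes $\gamma$ constant on $[1,\infty)$. ∎
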